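\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{\bf On the Entrywise Law of Convex Regularized Estimators:\\ Nonsmooth Losses Are Cheap for Arbitrary Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
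\maketitle

\begin{abstract}
Robust losses such as the absolute and hinge losses have kinks, and unlike in SQRT-Lasso, the solution lies on them. To find their computational price, one must know how the residuals are arranged near the kinks, down to a few data points. We prove a comparison theorem that gives this information. For a rotation invariant design and an arbitrary convex regularizer, the joint law of \emph{all} residuals, after a polynomially small perturbation, is at most a polynomial factor times a mixture of explicit product measures. The theorem is nonasymptotic, covers several estimators at once, and needs no smoothness, separability or strong convexity of the regularizer. It yields a local law for convex estimators. It also shows that, for Gaussian designs with any covariance, regularized quantile regression and support vector machines can be solved to accuracy $\varepsilon$ with $O(\log^4(n/\varepsilon))$ weighted least squares fits using the same regularizer, provided near-optimal fits neither overfit nor diverge. In particular, LAD-Lasso with its pivotal tuning costs polylogarithmically many Lasso fits.
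\end{abstract}

\section{Introduction}

We study estimators that minimize
\begin{align}\label{eq:obj}
\cF(\theta)=\sum_{i=1}^n \ell\big(r_i(\theta)\big)+\cR(\theta),\qquad \theta\in\RR^d,
\end{align}
where $r_i(\theta)$ is the residual of the $i$-th observation, $\ell$ is a convex loss and $\cR$ is a convex regularizer. For the squared loss, good solvers exist for most regularizers in use. Statistical considerations often favor a nonsmooth loss, and one would like to know how much harder the problem then becomes.

Li et al.~\cite{li} proposed that, under a statistical model, it need not become harder at all. They proved fast local convergence of proximal algorithms for SQRT-Lasso \cite{bcw}. Its loss is nonsmooth only where every residual vanishes, and the iterates stay away from that set.

\medskip\noindent{\bf Losses with Unavoidable Kinks.} The other examples that motivate \cite{li} are LAD-Lasso \cite{wang} and the support vector machine (SVM). Together with quantile regression \cite{bc}, they use
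\begin{align}\label{eq:loss}
\ell(r)=|r|+qr,\qquad -1<q\le 1 .
\end{align}
Here $q=0$ gives the absolute loss and $q=1$ gives twice the hinge loss. For these losses the nonsmooth set cannot be avoided. Many residuals are exactly zero at the solution, and the nearest of the others are typically at distance of order $1/n$. Even for $\cR=0$ the problem is a linear program, whose cost relative to least squares is the subject of \cite{pk}.

\medskip\noindent{\bf Existing Algorithms.} We measure cost by the number of weighted least squares problems with regularizer $\cR$ that have to be solved. For $\cR=\lambda\norm{\cdot}_1$ these are Lasso fits. Smoothing \cite{nesterov} needs a number of steps polynomial in $1/\varepsilon$. Proximal path following \cite{tkc} needs $O(\sqrt n\log(n/\varepsilon))$ steps, and for linear programs $\sqrt n$ can be replaced by $\sqrt d$ up to logarithms \cite{ls}. The average-case bounds of \cite{ajpy,xiong} for random linear programs are also polynomial in the dimension. Mizuno, Todd and Ye \cite{mty} gave a heuristic argument for much longer steps, which treats each Newton system as freshly random.

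\begin{table}[htb]
\centering\small
\caption{Number of regularized least squares fits needed to solve \eqref{eq:obj}--\eqref{eq:loss} to accuracy $\varepsilon$ with a general convex regularizer.}
\medskip
\begin{tabular}{llll}
\toprule
 & Algorithm & Number of Fits & Data\\
\midrule
\cite{nesterov} & Smoothing & polynomial in $1/\varepsilon$ & arbitrary\\
\cite{tkc} & Proximal path following & $O(\sqrt n\log(n/\varepsilon))$ & arbitrary\\
This paper & Pathwise proximal quasi-Newton & $O(\log^4(n/\varepsilon))$ & Gaussian design, Condition~\ref{cond}\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Existing Distributional Theory.} Mean-field theory predicts that the residuals behave like independent copies of $\prox_{b\ell}(\text{noise}+\tau g)$, for two scalars $b,\tau$ and a standard Gaussian $g$ \cite{ek}. The proofs by message passing and Gaussian comparison in \cite{dm,tah,mm,gak} confirm this for empirical averages of regular test functions. Bellec and Shen \cite{bs} treat one residual at a time, for smooth losses and strongly convex regularizers. The Kac--Rice method \cite{mbb,ams} treats the whole vector, with an accuracy of $e^{o(n)}$. These results do not count the residuals in a window of width $\log n/n$, and they do not bound the largest movement of a residual at that scale.

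\medskip\noindent{\bf Our Motivations.} Smooth the loss at a scale $\mu$ and let $\mu$ decrease. A quadratic model remains accurate as long as no single residual moves much compared with its distance from the kink. If the residuals were independent, this would follow from Chernoff bounds. Those bounds have failure probability $n^{-K}$ for any $K$ we like. It is therefore enough to prove independence \emph{up to a polynomial factor in the density}.

\medskip\noindent{\bf Our Contributions.}
\begin{itemize}
\item[(I)] We prove such a comparison (Theorem~\ref{thm:dom}). It holds for every convex regularizer and for any fixed number of estimators computed from the same data. The design only has to be rotation invariant, and no relation between $n$ and $d$ is assumed.
\item[(II)] We deduce a local law (Corollary~\ref{cor:local}). The mean-field prediction holds with binomial accuracy in every interval, down to intervals with $O(\log n)$ points. Exchanging the roles of loss and regularizer gives the same law for the coefficients of SQRT-Lasso under an isotropic design, including inside its nonsmooth region.
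\item[(III)] We show that the smoothing path moves at polylogarithmic speed in every coordinate (Theorem~\ref{thm:path}). A pathwise proximal algorithm therefore converges globally in $O(\log^4(n/\varepsilon))$ fits (Theorem~\ref{thm:alg}). The constant does not depend on $d$, on the covariance or on $\cR$.
\end{itemize}

\noindent{\bf Hardness of Analysis.} As in \cite{mbb,ams}, we begin with a Kac--Rice formula for the density of the solution. It contains a random determinant and the geometry of $\cR$, and for a general regularizer neither can be computed. We deal with the determinant by showing that its moments are within a polynomial factor of the powers of its mean, which is a finite free convolution \cite{mss}. We deal with $\cR$ by applying the same formula to quadratic losses. The resulting densities integrate to one, and this normalization alone bounds the unknown factor sharply enough.

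\medskip\noindent{\bf Notations.} We write $\norm{\cdot}$ for the Euclidean norm, $\norm{r}_w^2=\sum_iw_ir_i^2$, $\phi_\tau$ for the density of $N(0,\tau^2I)$, and $\Phi$ for the standard Gaussian measure on $\RR$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The precision parameter $L$ always satisfies $L\ge\log n$. When $L=O(\log n)$, factors $e^{CL}$ are polynomial in $n$.

\section{Algorithm}\label{sec:alg}

We assume that $\cR:\RR^d\to[0,\infty]$ is closed, proper and convex, and that it is constant along each of its directions of recession. This includes zero, all seminorms, all coercive penalties and indicators of compact convex sets. The assumption ensures that the infimum of $\cR$ over the fibers of an affine map is attained and defines a closed convex function \cite[Theorem 9.2]{rock}. Our only subroutine is
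\begin{align}\label{eq:ls}
\mathsf{LS}(w,z)\in\argmin_\theta\ \frac12\sum_{i=1}^n w_i\big(r_i(\theta)-z_i\big)^2+\cR(\theta),\qquad w_i>0 .
\end{align}

\subsection{Smoothing the Loss}

We use the logarithmic barrier smoothing
\[
\ell_\mu(r)=qr+\max_{|a|<1}\{ar+\mu\log(1-a^2)\}.
\]
In the coordinate $\zeta=\arsinh(r/\mu)$,
\begin{align}\label{eq:zeta}
r=\mu\sinh\zeta,\qquad \ell_\mu'(r)=q+\tanh(\zeta/2),\qquad \ell_\mu''(r)=\frac{1}{\mu\cosh\zeta\,(1+\cosh\zeta)} .
\end{align}
In particular $\log\ell''_\mu$ is $2$-Lipschitz in $\zeta$. Let $r(\mu)\in\RR^n$ be the residual vector of a minimizer of \eqref{eq:obj} with $\ell_\mu$ in place of $\ell$. It is unique when it exists. We write $\zeta(\mu)=\arsinh(r(\mu)/\mu)$.

\subsection{Proximal Quasi-Newton Algorithm}

Suppose we know intervals $I_i\ni r_i(\mu)$. Following Bubeck et al.~\cite{bcll}, we extend $\ell_\mu$ quadratically outside $I_i$, which leaves the solution unchanged. Algorithm~\ref{alg:qn} then takes proximal steps with a fixed approximate Hessian.

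\begin{algorithm}[htb]
\caption{Prox-QN$(\mu,I_1,\dots,I_n,J)$}\label{alg:qn}
\begin{algorithmic}
\STATE Let $\psi_i$ equal $\ell_\mu'$ on $I_i$, extended to a $C^1$ function that is affine on each side of $I_i$
\STATE \textbf{Initialize:} $w_i\gets\max_{I_i}\ell_\mu''$, \ $r_i\gets$ midpoint of $I_i$
\STATE \textbf{Repeat $J$ times:} $z_i\gets r_i-\psi_i(r_i)/w_i$ for all $i$, \ $\theta\gets\mathsf{LS}(w,z)$, \ $r\gets r(\theta)$
\STATE \textbf{Return:} $\theta$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inner}
Suppose that $r_i(\mu)\in I_i$ and $\max_{I_i}\ell_\mu''\le\chi\min_{I_i}\ell_\mu''$ for all $i$. Then each iteration of Algorithm~\ref{alg:qn} multiplies $\norm{r-r(\mu)}_w$ by at most $1-1/\chi$.
\end{lemma}

See Appendix~\ref{app:alg} for the proof. It remains to find intervals of bounded length in the coordinate $\zeta$.

\section{Theoretical Analysis}

\subsection{Comparison with Product Measures}

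We state the comparison for an abstract random convex function. Fix an integer $k\ge1$. Let $T$ be a deterministic matrix with $n$ rows, at most $k$ columns (possibly none), and singular values in $[e^{-L},e^L]$.

\begin{definition}
A random closed proper convex function $H$ on $\RR^n$ is \emph{$T$-invariant} if $H\circ O^\top$ has the same law as $H$ for every orthogonal $O$ with $OT=T$. A \emph{score} is a map $\psi(v)=(\psi_i(v_i))_{i\le n}$ such that $|\psi_i(0)|\le e^L$ and all difference quotients of $\psi_i$ lie in $[e^{-L},e^L]$.
\end{definition}

Given deterministic scores $\psi^1,\dots,\psi^k$, let $v^j$ be the unique solution of
\begin{align}\label{eq:kkt}
-\psi^j(v^j)\in\partial H(v^j),\qquad j=1,\dots,k .
\end{align}
The main example is $H(v)=\min\{\cR(\theta):X(\theta^*-\theta)=v\}$, where $X$ is the design matrix, $\theta^*$ is the true parameter, and we condition on the noise. This function is $T$-invariant whenever $OX$ has the law of $X$, and $T$ collects the directions of the design on which the noise depends. The score is the gradient of the loss. Nonsmooth convex losses give scores after taking a Moreau envelope and adding a ridge term, both with parameters of order $e^{-L}$.

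\begin{definition}
Let $\pi=(b_j,\tau_j,\alpha_j)_{j\le k}$, with $b_j,\tau_j>0$ and coefficient vectors $\alpha_j$. The \emph{mean-field law} $Q_\pi$ is the law of the vectors $v^1,\dots,v^k$ defined successively by
\begin{align}\label{eq:mf}
v^j+b_ju^j=E_j\alpha_j+\tau_jg^j,\qquad u^j=\psi^j(v^j),\qquad E_j=[\,T,v^1,u^1,\dots,v^{j-1},u^{j-1}\,],
\end{align}
where $g^1,\dots,g^k$ are independent $N(0,I_n)$ vectors.
\end{definition}

Equation \eqref{eq:mf} is solved row by row, so the $n$ rows $(v_i^1,\dots,v_i^k)$ are independent under $Q_\pi$.

\begin{theorem}\label{thm:dom}
There is a constant $C$, depending only on $k$, with the following property. For $n\ge C$ and $L\ge\log n$ there is a set $\Pi$ of at most $e^{CL}$ parameters, depending only on $n,L,k$ and the number of columns of $T$. For every $T$-invariant $H$ and all scores $\psi^1,\dots,\psi^k$, there are random vectors $\tilde v=(\tilde v^1,\dots,\tilde v^k)$ and an event $\Omega$, on an enlarged probability space, such that:

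\noindent{\bf (I)} $\PP(\Omega)\ge1-e^{-L}$, and $\max_j\norm{\tilde v^j-v^j}\le e^{-2L}$ on $\Omega$;

\noindent{\bf (II)} for every Borel set $B\subseteq\{\max_j\norm{v^j}\le e^{2L}\}$,
\[
\PP(\tilde v\in B,\ \Omega)\le e^{CL}\sum_{\pi\in\Pi}Q_\pi(B).
\]
\end{theorem}

Appendix~\ref{app:dom} contains the proof. Some perturbation is necessary, since the law of $v^j$ can be singular. By the theorem, any property that independent rows satisfy with probability $1-e^{-KL}$, for $K$ large enough, carries over to the estimator.

\subsection{A Local Law}

\begin{corollary}\label{cor:local}
Take $k=1$ in Theorem~\ref{thm:dom}. With probability at least $1-2e^{-L}$, either $\norm{v}>e^L$, or there are $b,\tau>0$, $\beta$ and $\tilde v$ with $\norm{\tilde v-v}\le e^{-2L}$ such that
\[
\tilde v+b\,\psi(\tilde v)=T\beta+\tau g,
\]
where $\norm{g}_\infty\le C\sqrt L$ and, simultaneously for all intervals $I\subseteq\RR$,
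\[
\big|\#\{i:g_i\in I\}-n\Phi(I)\big|\le C\Big(\sqrt{n\Phi(I)L}+L\Big).
\]
\end{corollary}

The proof is at the end of Appendix~\ref{app:dom}. In particular, the empirical law of $g$ is within Kolmogorov distance $O(\sqrt{L/n})$ of $\Phi$.

The corollary also describes coefficients. Let $X$ have independent standard Gaussian entries, and let the noise $\epsilon$ be independent of $X$. The SQRT-Lasso loss $H(v)=\norm{\epsilon-Xv}/\sqrt n$, as a function of $v=\theta-\theta^*$, is invariant under all rotations of $\RR^d$. Take for $\psi$ the gradient of the $\ell_1$ penalty, smoothed as above, and apply the corollary with $d$ in place of $n$. Up to the perturbation, the estimator is then a proximal map of the penalty applied to $\theta^*+\tau g$. This needs no sparsity, no lower bound on $n$ or on the noise level, and no assumption that the residual is nonzero.

\subsection{Entrywise Stability of the Smoothing Path}

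We return to \eqref{eq:obj}--\eqref{eq:loss}. Let $(x_i,y_i)$ be i.i.d., with $x_i\sim N(0,\Sigma)$ for an arbitrary $\Sigma$. Let $\xi_i$ be a fixed linear function of $x_i$ with variance one. We consider two models.

\medskip\noindent{\bf (Q) Quantile regression.} Here $|q|<1$, $y_i=x_i^\top\theta^*+\epsilon_i$ and $r_i(\theta)=y_i-x_i^\top\theta$. Given $x_i$, the noise has density $f(\cdot\,|\,\xi_i)$, where $f$ is bounded above on $\RR^2$ and bounded away from zero on compact sets. We set $(o_i,t_i)=(\epsilon_i,\xi_i)$.

\medskip\noindent{\bf (S) SVM.} Here $q=1$, $y_i=\pm1$ and $r_i(\theta)=1-y_ix_i^\top\theta$. The probability $\PP(y_i=1\,|\,x_i)$ is a function of $\xi_i$ that is bounded away from $0$ and $1$ on compact sets. We set $(o_i,t_i)=(1,y_i\xi_i)$, and we write $\theta^*=0$.

\medskip
Model (Q) allows heavy-tailed and heteroscedastic noise. Model (S) includes logistic and probit labels. In both, $v(\theta)=r(\theta)-o$ is linear in $\theta-\theta^*$. As in \cite{li}, we exclude overfitted solutions. Let $A\ge1$ be a constant.

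\begin{condition}\label{cond}
We have $\norm{o}_\infty\le e^L$. Every $\theta$ with $\cF(\theta)\le\inf\cF+n/A$ satisfies $\norm{v(\theta)}_1\le An$, and:
\begin{itemize}
\item in model (Q), at least $n/A$ of its residuals have $|r_i|\ge1/A$;
\item in model (S), at least $n/A$ have $r_i\ge1/A$ and at least $n/A$ have $r_i\le-1/A$.
\end{itemize}
\end{condition}

The condition allows any fixed proportion of the residuals, short of all of them, to lie on the kink. We verify it in Section~\ref{sec:app}. From now on, constants depend only on $A$, $q$ and the law of $(o_i,t_i)$.

\begin{theorem}\label{thm:path}
There are constants $\mu_0,C_0>0$ such that the following holds in both models for $L\ge\max\{\log n,C_0\}$. Outside an event of probability $e^{-L}$, Condition~\ref{cond} implies that $r(\mu)$ exists for all $\mu\le\mu_0$, that $\norm{r(\mu_0)-o}_\infty\le C_0L$, and that
\[
\norm{\zeta(\mu)-\zeta(\mu')}_\infty\le\frac14+C_0L^2\log\frac{\mu}{\mu'}\qquad\text{for all } e^{-2L}\le\mu'\le\mu\le\mu_0 .
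\]
\end{theorem}

The proof is in Appendices~\ref{app:inter}--\ref{app:step}. Convexity alone gives this bound with $\sqrt{2n}$ in place of $C_0L^2$ (Lemma~\ref{lem:basic}), which is the source of the usual factor $\sqrt n$.

\section{Global Convergence via Pathwise Optimization}

Algorithm~\ref{alg:path} decreases the smoothing parameter geometrically and uses the output of each stage to build the intervals of the next. The regularizer stays fixed. The first stage needs a rough guess $r^0$ with $\norm{r^0-o}_\infty\le AL$. In model (S) we take $r^0=0$. In model (Q), with high probability for large $A$, the guess $r^0=0$ works if the noise has exponential tails, and $r^0=y$ works for any noise if $\theta^{*\top}\Sigma\theta^*$ is bounded.

\begin{algorithm}[htb]
\caption{Pathwise Prox-QN. Here $C_1$ is a sufficiently large constant.}\label{alg:path}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\mu\gets\mu_0$, \ $I_i\gets[r_i^0-(A+C_0)L,\ r_i^0+(A+C_0)L]$
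\STATE $\hat\theta\gets$ Prox-QN$(\mu,I_1,\dots,I_n,\lceil C_1L^3\rceil)$
\STATE \textbf{While} $\mu>e^{-L}/2$:
\STATE \quad $\hat\zeta_i\gets\arsinh(r_i(\hat\theta)/\mu)$, \ then $\mu\gets\mu\exp\{-1/(4C_0L^2)\}$
\STATE \quad $I_i\gets[\mu\sinh(\hat\zeta_i-1),\ \mu\sinh(\hat\zeta_i+1)]$
\STATE \quad $\hat\theta\gets$ Prox-QN$(\mu,I_1,\dots,I_n,\lceil C_1L\rceil)$
\STATE \textbf{Return:} $\hat\theta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\varepsilon\in(0,1)$ and $L\ge\max\{\log(n/\varepsilon),C_0\}$. Algorithm~\ref{alg:path} solves $O(L^4)$ problems of the form \eqref{eq:ls}. In both models, outside an event of probability $e^{-L}$, Condition~\ref{cond} and $\norm{r^0-o}_\infty\le AL$ imply
\[
\cF(\hat\theta)-\min\cF\le\varepsilon .
\]
\end{theorem}

Appendix~\ref{app:alg} gives the proof. The guarantee covers all stages, including the first. It does not require a sparse or unique minimizer.

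\section{Application to LAD-Lasso and SVM}\label{sec:app}

Write $\norm{\theta}_\Sigma^2=\theta^\top\Sigma\theta$, and let $\cK_M=\{\theta:\cR(\theta)\le Mn,\ \norm{\theta-\theta^*}_\Sigma\le M\}$.

\begin{proposition}\label{prop:reg}
Suppose $\EE|o_1|<\infty$ and $\cR(\theta^*)\le n$, and fix $\gamma\in(0,1)$. There are constants $A,M,c_0$, depending only on $\gamma$, $q$ and the law of $(o_1,t_1)$, such that Condition~\ref{cond} holds in each of the following cases, outside an event whose probability tends to zero as $n\to\infty$:

\noindent{\bf (I)} model (Q) with $d\le(1-\gamma)n$;

\noindent{\bf (II)} model (Q) with any $d$, if $\EE\sup_{\theta\in\cK_M}|x_1^\top(\theta-\theta^*)|\le c_0\sqrt n$;

\noindent{\bf (III)} model (S) under the same width bound, on the event $\inf\cF\le(2-\gamma)n$.
\end{proposition}

The proof is in Appendix~\ref{app:reg}. The event in (III) says that the SVM improves on $\theta=0$, whose loss is $2n$.

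\medskip\noindent{\bf LAD-Lasso.} Let $\cR=n\lambda\norm{\cdot}_1$, $\Sigma_{jj}\le1$ and $\lambda\norm{\theta^*}_1\le1$. The width in (II) is at most $(M+1)\sqrt{2\log(2d)}/\lambda$. Thus (II) holds at the pivotal tuning $\lambda\ge C\sqrt{\log(2d)/n}$. With either guess $r^0$ described above, LAD-Lasso is solved by $O(\log^4(n/\varepsilon))$ weighted Lasso fits. No restricted eigenvalue condition is needed.

\medskip\noindent{\bf Other Regularizers.} The same computation covers $\cR=n\lambda\norm{\cdot}_\diamond$ for any norm, once $\lambda\ge C\,\EE\norm{x_1}_{\diamond*}/\sqrt n$, where $\norm{\cdot}_{\diamond*}$ is the dual norm. Examples are the group Lasso, SLOPE and the nuclear norm. For the standard SVM with $\cR=n\lambda\norm{\cdot}^2$, the width bound holds when $\lambda\ge C\operatorname{tr}(\Sigma)/n$.

\section{Discussion and Conclusions}

The thesis of \cite{li}, that nonsmooth losses can be computationally cheap, holds even when the solution lies on a constant fraction of the kinks. The reason is that the residuals of a convex estimator are independent up to a polynomial factor, whatever the regularizer. The comparison theorem is separate from the algorithm and can be used for other entrywise questions.

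The results have limits. Theorem~\ref{thm:dom} is an upper bound and does not identify the parameters $\pi$. It uses rotation invariance, so general sub-Gaussian designs remain open. Theorem~\ref{thm:alg} counts exact solves of \eqref{eq:ls}, its constants are inputs of the algorithm, and the exponent $4$ is probably not optimal. It does not cover estimators that interpolate almost all of the data. Finally, our path is in the smoothing parameter, so we do not address the conjecture in \cite{li} about curvature along the regularization path of SQRT-Lasso.

\appendix

\section{Proof of Theorem~\ref{thm:dom} and Corollary~\ref{cor:local}}\label{app:dom}

In this appendix, constants depend only on $k$. Let $W$ be diagonal with entries $w_i\in[e^{-L},e^L]$, and let $J$ be symmetric with eigenvalues $\lambda_i\in[0,1]$. Define
\[
D(W,J)=\det(I-J+WJ),\quad e_m(W)=\sum_{|S|=m}\prod_{i\in S}w_i,\quad c_m(J)=\binom nm^{-1}\sum_{|S|=m}\prod_{i\in S}\lambda_i\prod_{i\notin S}(1-\lambda_i).
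\]

\begin{lemma}\label{lem:det}
Let $V$ be a subspace of dimension at most $3k$. Let $O$ be uniform among the orthogonal maps with a prescribed restriction to $V$. Then
\[
\big(\EE\, D(W,OJO^\top)^k\big)^{1/k}\le e^{CL}\sum_{m=0}^ne_m(W)\,c_m(J).
\]
\end{lemma}

\begin{proof}
First let $V=\{0\}$, so that we may take $J$ diagonal. Expansion in principal minors and the Cauchy--Binet formula give
\begin{align}\label{eq:cb}
D(W,OJO^\top)=\sum_{|S|=|S'|}\ \prod_{i\in S}w_i\prod_{i\in S'}\lambda_i\prod_{i\notin S'}(1-\lambda_i)\ \det(O_{SS'})^2 .
\end{align}
Let $Y=\det(O_{SS'})^2$ with $|S|=m$. By symmetry, $\EE Y=1/\binom nm$. For an $n\times m$ standard Gaussian matrix $G$, the frame $G(G^\top G)^{-1/2}$ is uniform and independent of $G^\top G$. Hence $Y$ times an independent positive variable has the law of a squared $m\times m$ Gaussian determinant. The latter is a product $Y'$ of independent $\chi^2_1,\dots,\chi^2_m$ variables. By Jensen's inequality for the independent factor,
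\[
\frac{\EE Y^k}{(\EE Y)^k}\le\frac{\EE Y'^k}{(\EE Y')^k}=\prod_{l=0}^{k-1}\binom{m+2l}{2l}\le(n+1)^{k^2}.
\]
All terms in \eqref{eq:cb} are nonnegative, so Minkowski's inequality proves this case.

For general $V$, let $O'$ be uniform on the whole orthogonal group. As a function of $O'|_V$, choose a product $U$ of at most $3k$ reflections such that $UO'$ has the prescribed restriction. Then $UO'$ has the law of $O$. Put $J'=O'JO'^\top$ and $M(W)=I-J'+J'^{1/2}WJ'^{1/2}$. We have
\[
D(W,J')=\det M(W),\qquad D(W,UJ'U^\top)=\det M(U^\top WU).
\]
Moreover $M(U^\top WU)\preceq e^{2L}M(W)$, and the difference $M(U^\top WU)-M(W)$ has rank at most $6k$. The ratio of the two determinants is thus at most $e^{12kL}$, and the first case applies.
\end{proof}

We prove the theorem in four steps.

\medskip\noindent{\bf Step 1.} We construct $\tilde v$ and write down its density. The set $\Gamma=\{(v,u):-u\in\partial H(v)\}$ is parametrized bijectively by
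\[
\gamma(s)=\big(\prox_H(s),\ \prox_H(s)-s\big),\qquad s\in\RR^n .
\]
The map $\prox_H$ is the $1$-Lipschitz gradient of a convex function. Its Jacobian $J(s)$ therefore exists almost everywhere and is symmetric with eigenvalues in $[0,1]$.

Let $\rho=e^{-7L}$, and let $\omega^1,\dots,\omega^k\sim N(0,\rho^2I_{2n})$ be independent of each other and of $H$. Define $\tilde v^j$ by
\[
\big(\tilde v^j,\psi^j(\tilde v^j)\big)-\omega^j\in\Gamma .
\]
This is the optimality condition of a strongly convex problem, so it has exactly one solution. Let $\Omega=\{\max_j\norm{\omega^j}\le e^{-5L}\}$. Markov's inequality gives $\PP(\Omega^c)\le2kne^{-4L}\le e^{-L}$. Drop the index $j$ and write $\omega=(\omega_1,\omega_2)$. Monotonicity of $\partial H$ gives
\[
\langle\tilde v-\omega_1-v,\ \psi(\tilde v)-\omega_2-\psi(v)\rangle\le0 ,
\]
whence $e^{-L}\norm{\tilde v-\omega_1-v}\le e^L\norm{\omega_1}+\norm{\omega_2}$. This proves (I).

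The map $(v,s)\mapsto(v,\psi(v))-\gamma(s)$ is a Lipschitz bijection of $\RR^{2n}$. Its Jacobian determinant is $D(W,J(s))$, where $W=\operatorname{diag}(\psi_i'(v_i))$. By the area formula, the density of $\tilde v^j$ given $H$ is
\begin{align}\label{eq:kr}
\int D\big(W^j,J(s)\big)\,\phi_\rho\big(z^j-\gamma(s)\big)\,ds,\qquad z^j=(v^j,u^j)=\big(v^j,\psi^j(v^j)\big).
\end{align}
Here and below $v^j$ is the argument of the density. For $v\in B$ we have $\norm{z^j}\le e^{4L}/2$. On $\Omega$, therefore, only $s$ in $\mathcal S=\{s:\norm{\gamma(s)}\le e^{4L}\}$ contributes.

\medskip\noindent{\bf Step 2.} We separate the scores from $H$. Let $p(v)$ be the density of $\tilde v$ restricted to $\Omega$, at a point $v\in B$. Replace $H$ by $H\circ O^\top$, where $O$ is independent and uniform subject to $OT=T$. After the substitution $s\mapsto Os$,
\[
p(v)\le\EE_H\int_{\mathcal S^k}\EE_O\prod_{j=1}^kD\big(W^j,OJ(s^j)O^\top\big)\,\phi_\rho\big(z^j-O\gamma(s^j)\big)\,ds^1\cdots ds^k,
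\]
where $O$ acts on both components of $\gamma$. Condition on the restriction of $O$ to the span of $T$ and the $2k$ components of the $\gamma(s^j)$. This fixes the Gaussian factors. H\"older's inequality and Lemma~\ref{lem:det} bound the product of determinants. Using invariance once more to remove $O$, we get
\begin{align}\label{eq:sep}
p(v)\le e^{CL}\sum_{m\in\{0,\dots,n\}^k}F_m(z)\prod_je_{m_j}(W^j),\qquad
F_m(z)=\EE_H\prod_j\int_{\mathcal S}c_{m_j}\big(J(s)\big)\phi_\rho\big(z^j-\gamma(s)\big)\,ds .
\end{align}
The function $F_m$ is defined for all $z\in\RR^{2nk}$ and does not involve the scores. With $\delta=e^{-20L}$, it has three properties.
\begin{itemize}
\item[(a)] $F_m(Oz)=F_m(z)$ whenever $O$ is orthogonal and $OT=T$.
\item[(b)] On $\{\max_j\norm{z^j}\le e^{4L}\}$, moving each $z^j$ by at most $2\delta$ changes $F_m$ by a factor of at most $e$.
\item[(c)] For all scalars $w_j>0$ and all measurable shifts $\eta^j=\eta^j(x^1,\dots,x^{j-1})\in\RR^n$,
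\[
\prod_j\binom n{m_j}w_j^{m_j}\int F_m\big((x^j,\,w_jx^j+\eta^j)_{j\le k}\big)\,dx^1\cdots dx^k\le1 .
\]
\end{itemize}
Property (a) is the invariance of $H$. For (b), the logarithm of each Gaussian factor has gradient of norm at most $2e^{4L}/\rho^2=2e^{18L}$. For (c), apply \eqref{eq:kr} to the affine map $\psi(x)=wx+\eta$. That density integrates to one, and $D(wI,J)=\sum_m\binom nmw^mc_m(J)$. Keep one term of this sum, and integrate over $x^k,\dots,x^1$ in this order for fixed $H$.

\medskip\noindent{\bf Step 3.} We turn (c) into a pointwise bound. Fix $m$ and $z$. To avoid degeneracy, choose $2k$ orthonormal vectors orthogonal to $T$ and to all $v^j,u^j$, and add $\delta$ times one of them to each component of $z$. By (b) this costs a factor $e$. Until the end of this step, $z$ denotes the modified point.

Let $V_j$ be the column space of $E_j$, defined as in \eqref{eq:mf}. Let a bar denote projection onto $V_j^\perp$. The matrices $E_j$ and $[\bar v^j,\bar u^j]$ now have all singular values in $[e^{-CL},e^{CL}]$. Put $\kappa_j=(m_j+1)/(n-m_j+1)$, and let $b_j$ be the positive root of
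\[
\norm{\bar u^j}^2\,b^2+(1-\kappa_j)\langle\bar v^j,\bar u^j\rangle\, b-\kappa_j\norm{\bar v^j}^2=0 .
\]
Define $w_j,\eta^j,h^j,\alpha_j,\tau_j$ by
\[
w_j=\frac{\kappa_j}{b_j},\quad \eta^j=u^j-w_jv^j,\quad h^j=\bar v^j+b_j\bar u^j=v^j+b_ju^j-E_j\alpha_j,\quad\tau_j=\frac{\norm{h^j}}{\sqrt n}.
\]
Then $b_j,w_j,\tau_j\in[e^{-CL},e^{CL}]$ and $\norm{\alpha_j}\le e^{CL}$. The quadratic equation says exactly that $h^j\perp\bar\eta^j$. This is the orthogonality of the two messages in vector approximate message passing \cite{vamp}.

Since $(1+\kappa_j)\bar v^j=h^j-b_j\bar\eta^j$, the orbit $\mathbb S_j$ of $v^j$ under the orthogonal maps fixing $V_j$ and $\eta^j$ pointwise is a sphere of radius $\sqrt n\tau_j/(1+\kappa_j)$. It lies in an affine subspace of codimension at most $3k$. Let $\delta'=\delta/(1+\max_jw_j)$. By Stirling's formula, the $\delta'$-neighborhood of $\mathbb S_j$ has volume at least
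\begin{align}\label{eq:vol}
e^{-CL}(2\pi e\tau_j^2)^{n/2}(1+\kappa_j)^{-n}.
\end{align}

We restrict the integral in (c) recursively. Start with $U_0=I$. Given $U_{j-1}$, use the shift $U_{j-1}\eta^j$, and let $x^j$ range over the $\delta'$-neighborhood of $U_{j-1}\mathbb S_j$. Choose measurably an orthogonal $O_j$ fixing $V_j$ and $\eta^j$ with $\norm{x^j-U_{j-1}O_jv^j}\le\delta'$, and set $U_j=U_{j-1}O_j$.

For $l>j$, the map $O_l$ fixes $v^j$ and $u^j$. Hence $U_kv^j=U_jv^j$ and $U_ku^j=w_jU_jv^j+U_{j-1}\eta^j$. The $j$-th argument of $F_m$ in (c) is therefore within $\delta$ of $U_kz^j$. By (a) and (b), the integrand is at least $F_m(z)/e$ on the restricted domain. Together with \eqref{eq:vol}, this gives
\[
F_m(z)\le e^{CL}\prod_j\frac{(1+\kappa_j)^n}{\binom n{m_j}\kappa_j^{m_j}}\ b_j^{m_j}\,(2\pi e\tau_j^2)^{-n/2}.
\]
The reciprocal of the fraction is the probability that a binomial variable with parameters $n$ and $(m_j+1)/(n+2)$ equals its mode $m_j$. The fraction is thus at most $n+1$. Also $(2\pi e\tau_j^2)^{-n/2}=\phi_{\tau_j}(h^j)$. Hence
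\begin{align}\label{eq:point}
F_m(z)\le e^{CL}\prod_jb_j^{m_j}\,\phi_{\tau_j}\big(v^j+b_ju^j-E_j\alpha_j\big).
\end{align}
Finally, undo the modification of $z$ while keeping the parameters. This removes an orthogonal component from each argument of $\phi_{\tau_j}$, which increases the right side. So \eqref{eq:point} holds at the original point.

\medskip\noindent{\bf Step 4.} We recognize the mean-field density. Since \eqref{eq:mf} is a triangular change of variables, $Q_\pi$ has density
\[
q_\pi(v)=\prod_j\det(I+b_jW^j)\,\phi_{\tau_j}\big(v^j+b_ju^j-E_j\alpha_j\big).
\]
We have $b^me_m(W)\le\det(I+bW)$. Thus \eqref{eq:sep} and \eqref{eq:point} give $p(v)\le e^{CL}\sup_\pi q_\pi(v)$, where $b_j,\tau_j\in[e^{-CL},e^{CL}]$ and $\norm{\alpha_j}\le e^{CL}$. On this parameter set, $\log q_\pi(v)$ is $e^{C'L}$-Lipschitz in $\pi$, uniformly in $v\in B$, in $T$ and in the scores. Let $\Pi$ be an $e^{-C'L}$-net of the parameter set. Then $p\le e^{CL}\sum_{\pi\in\Pi}q_\pi$ almost everywhere on $B$, which proves (II). \qed

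\begin{proof}[Proof of Corollary~\ref{cor:local}]
For any $K$, a standard Gaussian vector has the two stated properties, with a constant $C=C(K)$, except with probability $e^{-KL}$. This follows from the Gaussian tail bound, Bernstein's inequality, and a union bound over intervals whose endpoints are $j/n$-quantiles. Let $B$ be the set of $v$ with $\norm v\le e^{2L}$ for which no $\pi\in\Pi$ gives a vector $g$ with these properties. Then $Q_\pi(B)\le e^{-KL}$ for every $\pi\in\Pi$. Take $K$ large and apply Theorem~\ref{thm:dom}.
\end{proof}

\section{Intermediate Results for Theorem~\ref{thm:path}}\label{app:inter}

Put $H(v)=\min\{\cR(\theta):v(\theta)=v\}$, $v(\mu)=r(\mu)-o$ and $u(\mu)=\ell'_\mu(r(\mu))$. Optimality means $-u(\mu)\in\partial H(v(\mu))$.

In both models $v(\theta)=-(t\,\sigma^\top+G)(\theta-\theta^*)$, where $\sigma=\EE[\xi_1x_1]$ and $G$ has i.i.d.\ centered Gaussian rows independent of $(o,t)$. In model (S) this uses that multiplying a centered Gaussian row by an independent sign preserves its law. Consequently, given $(o,t)$, the function $H$ is $t$-invariant. Moreover, $t_i$ has a density that is at most $2\phi_1$ and is bounded away from zero on compact sets.

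For $a=\tanh(\zeta/2)=\ell'_\mu(r)-q$ we have $r=2\mu a/(1-a^2)$, so
\begin{align}\label{eq:slack}
|r|\,(1-|a|)\le\mu .
\end{align}

The first lemma collects standard facts about barrier paths.

\begin{lemma}\label{lem:basic}
Under Condition~\ref{cond}, $r(\mu)$ exists for every $\mu>0$, and each corresponding $\theta$ has $\cF(\theta)\le\min\cF+n\mu$. For $\mu'\le\mu$,
\[
\langle v(\mu')-v(\mu),\,u(\mu')-u(\mu)\rangle\le0\qquad\text{and}\qquad\norm{\zeta(\mu')-\zeta(\mu)}\le\sqrt{2n}\,\log(\mu/\mu').
\]
\end{lemma}

\begin{proof}
The closed convex function $\sum_i\ell(o_i+v_i)+H(v)$ has a nonempty bounded sublevel set, so it grows at least linearly. Taking $a=r/(\mu+|r|)$ shows that $\ell_\mu(r)\ge\ell(r)-\mu-\mu\log(1+|r|/\mu)$. The smoothed objective is thus coercive in $v$, and $r(\mu)$ exists.

We have $\ell(r)\ge u_i(\mu)r$ for all $r$, and $v(\mu)$ minimizes $\langle u(\mu),\cdot\rangle+H$. Hence $\min\cF\ge\langle u(\mu),r(\mu)\rangle+H(v(\mu))$. By \eqref{eq:slack}, the optimality gap is at most $n\mu$.

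The first displayed inequality is monotonicity of $\partial H$. For the second, we may assume $\kappa=\log(\mu/\mu')\le1$. In each row put $s_\pm=1\mp a$, so that $r=\mu/s_+-\mu/s_-$ and $\zeta=\log(s_-/s_+)$. Let primes refer to $\mu'$, and write $s'_\pm/s_\pm=e^{\lambda_\pm-\kappa/2}$. Then
\[
(r'-r)(a'-a)=2\mu e^{-\kappa/2}\sum_\pm\big(\cosh\lambda_\pm-\cosh(\kappa/2)\big).
\]
Summing over rows gives $\sum_{i,\pm}\lambda_{i,\pm}^2\le4n(\cosh(\kappa/2)-1)\le n\kappa^2$. Finally, $\zeta'-\zeta=\lambda_--\lambda_+$.
\end{proof}

The second lemma bounds one short step under the mean-field law. Let $\kappa=1/(30\sqrt n)$, $e^{-2L}\le\mu\le\mu_0$ and $\mu'=\mu e^{-\kappa}$. For a pair $(v,v')$, write $r=o+v$, $u=\ell'_\mu(r)$ and $\zeta=\arsinh(r/\mu)$. Define $r',u',\zeta'$ from $v'$ and $\mu'$ in the same way. Call the pair \emph{admissible} if
\begin{itemize}
\item $\norm{v}_1\le2An$, and $r$ satisfies the counting requirements of Condition~\ref{cond} with the threshold $1/A$ on the residuals lowered to $1/(2A)$;
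\item $\norm{\zeta'-\zeta}_\infty\le1$ and $\langle v'-v,u'-u\rangle\le\mu\kappa^2$.
\end{itemize}

\begin{lemma}\label{lem:step}
Let $\mu_0$ be a sufficiently small constant. For every $K$ there is $C_K$ such that the following holds when $n\ge C_KL$. Let $(v,v')$ follow \eqref{eq:mf} with $T=t$, the maps $u,u'$ above and any fixed $\pi$, where the $(o_i,t_i)$ are i.i.d.\ as in the model. With probability at least $1-e^{-KL}$, either the pair is not admissible, or
\[
\norm{v}_\infty\le C_K\sqrt L\qquad\text{and}\qquad|\zeta_i'-\zeta_i|\le C_K\,\kappa\,\big(L^2+\sqrt L\,|r_i|\big)\quad\text{for all }i .
\]
\end{lemma}

We prove this lemma in Appendix~\ref{app:step}.

\section{Proof of Theorem~\ref{thm:path}}

Take $\mu_0\le1/A$. By Lemma~\ref{lem:basic}, the conclusions of Condition~\ref{cond} apply to $v(\mu)$ for all $\mu\le\mu_0$. Let $K$ be a large absolute constant. If $n<C_KL$, the theorem follows from Lemma~\ref{lem:basic} and $\norm{v(\mu_0)}_1\le An$. Assume from now on that $n\ge C_KL$.

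\medskip\noindent{\bf Part 1.} We transfer Lemma~\ref{lem:step} to the estimator. Fix $\mu$ and $\mu'=\mu e^{-\kappa}$. Define two maps that equal $\ell'_\mu(o_i+v_i)$ and $\ell'_{\mu'}(o_i+v_i)$ for $|o_i+v_i|\le e^{4L}$, with $C^1$ affine extensions outside this range. By \eqref{eq:zeta} they are scores for the precision parameter $L'=20L$.

Under Condition~\ref{cond}, the residuals $r(\mu)$ and $r(\mu')$ are bounded by $e^L+An\le e^{3L}$. Thus $v(\mu)$ and $v(\mu')$ solve \eqref{eq:kkt} for these scores. Except with probability $Ce^{-L'}$, we have $\norm t\in[e^{-L'},e^{L'}]$. Apply Theorem~\ref{thm:dom} with $k=2$, conditionally on $(o,t)$.

On $\Omega$, the perturbed pair is within $e^{-40L}$ of $(v(\mu),v(\mu'))$. The maps from residuals to $\zeta$ and to $u$ are $e^{3L}$-Lipschitz. By Lemma~\ref{lem:basic}, the perturbed pair is therefore admissible, and its residuals are less than $e^{4L}$ in absolute value.

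Let $B$ be the set of admissible pairs with residuals in this range that violate the conclusion of Lemma~\ref{lem:step}. On $B$, the density of $Q_\pi$ is unaffected by the affine extension. Since $\Pi$ does not depend on $(o,t)$, we may average Theorem~\ref{thm:dom}(II) over $(o,t)$ and apply Lemma~\ref{lem:step} to each term. The total failure probability is at most $Ce^{-L'}+e^{CL'}e^{-KL}\le e^{-5L}$ for $K$ large. The perturbation changes $\zeta'-\zeta$ by less than $\kappa$. Hence the conclusion of Lemma~\ref{lem:step} holds for $(v(\mu),v(\mu'))$, with a larger constant.

By a union bound, this holds at all grid points $\mu_0e^{-j\kappa}\ge e^{-2L}$, $j=0,1,\dots$, outside an event of probability $e^{-L}$.

\medskip\noindent{\bf Part 2.} We add up the short steps. At all grid points $\norm{v}_\infty\le\bar v:=CL$. Fix $\mu'\le\mu$. Lemma~\ref{lem:basic} bounds the motion over any part of a grid interval by $\kappa\sqrt{2n}<0.05$. So the two ends of $[\mu',\mu]$ contribute at most $0.1$, and it remains to consider the motion between grid points.

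If $|o_i|\le20\bar v$, then $|r_i|\le21\bar v$ at all grid points. Part 1 bounds the motion of $\zeta_i$ by $CL^2\log(\mu/\mu')$.

If $|o_i|>20\bar v$, then the ratio of any two values of $r_i$ on the grid lies in $[19/21,21/19]$. The function $x\mapsto\arsinh(e^x)$ is $1$-Lipschitz, so the motion of $\zeta_i$ is at most $0.11+\log(\mu/\mu')$. Both cases give the claimed bound. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

The rows are i.i.d., and we omit the row index when possible. The first mean-field equation reads
\[
h:=r+bu=o+\beta t+\tau g=o+\nu\tilde g,\qquad \nu=\sqrt{\beta^2+\tau^2},
\]
where $\tilde g$ is a unit linear combination of $t$ and $g$. Let $b'$ be the second parameter $b_2$, and let $g'$ be the second Gaussian variable. Substituting $v=\beta t+\tau g-bu$ into the second equation gives
\begin{align}\label{eq:eta}
\eta:=(v'-v)+b'(u'-u)=\langle\omega,(t,g,u,g')\rangle
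\end{align}
for a deterministic $\omega\in\RR^4$. Note that $|u|\le2$.

We discard a bounded number of events, each of probability at most $e^{-cn}$ or $e^{-2KL}$. The constants in Steps 1 and 2 do not depend on $K$. We may assume that $|t_i|+|g_i|+|g_i'|\le C\sqrt L$ for all $i$, so that
\begin{align}\label{eq:etamax}
\max_i|\eta_i|\le C\sqrt L\,\norm\omega .
\end{align}

\noindent{\bf Step 1.} We show that admissibility has probability at most $Ce^{-cn}$ unless $b,\nu\le C$ and, in model (S), $\nu\ge c$.

Choose $M$ with $\PP(|o|+|t|+|g|>M)\le1/(2A)$. Except with probability $e^{-cn}$, fewer than $n/A$ rows exceed this bound. An admissible pair then has a row with $|h|\le M(1+\nu)$ and $|r|\ge1/(2A)$, where we can take $r>0$ in model (S). By \eqref{eq:slack}, for small $\mu_0$, this row has $u$ of the same sign as $r$ and $|u|\ge c$. So we may assume $2b\le M'(1+\nu)$ for a constant $M'$.

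Since $v=\nu\tilde g-bu$, every row with $|\tilde g|\ge M'+1$ has $|v|\ge\nu-M'$. Except with probability $e^{-cn}$, there are at least $cn$ such rows. Thus $\norm v_1\le2An$ forces $\nu\le C$, and then $b\le C$. These bounds do not depend on $\mu_0$.

In model (S), an admissible pair also has a row with $r\le-1/(2A)$ and $|\tilde g|\le M$. There $0\le u\le2A\mu$ by \eqref{eq:slack}. Hence $1+\nu\tilde g=h\le2A\mu b\le1/2$ for small $\mu_0$, which gives $\nu\ge1/(2M)$.

We assume these bounds from now on. They imply the claim on $\norm v_\infty$.

\medskip\noindent{\bf Step 2.} We describe the law of one row. Define
\[
\Lambda_b(\zeta)=\mu\cosh\zeta+\frac b{\cosh\zeta},
\]
and let $Z>0$ solve $\mu\cosh Z=1$, so that $Z\le3L$. The function $\log\Lambda_b$ is $1$-Lipschitz, and $dh/d\zeta\asymp\Lambda_b(\zeta)$. The variable $h$ has a bounded density, because $f$ is bounded in model (Q) and $\nu\ge c$ in model (S). Hence
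\begin{align}\label{eq:upper}
\zeta\text{ has density at most }C\Lambda_b(\zeta).
\end{align}
We claim that for every $\zeta_0\in[0,Z]$,
\begin{align}\label{eq:lower}
\PP\big(\zeta_0+1\le|\zeta|\le\zeta_0+2,\ |\eta|\ge c\norm\omega\big)\ge c\,\Lambda_b(\zeta_0).
\end{align}
In this range $r$ and $h$ are bounded. We write $\eta=\langle\omega_1,Y\rangle+m(\zeta)$, where $m(\zeta)$ is linear in a complementary part $\omega_2$ of $\omega$.

In model (Q), take $Y=(t,g,g')$ and $m=\omega_2u$. For $\zeta\ge1$ we have $u(\zeta)-u(-\zeta)\ge2\tanh(1/2)$.

In model (S), rotate $(t,g)$ to $(\tilde g,\tilde g^\perp)$. Take $Y=(\tilde g^\perp,g')$ and $m=\langle\omega_2,(\tilde g,u)\rangle$, where $\tilde g=(r-1+bu)/\nu$ is a function of $\zeta$. The two vectors $(\tilde g,u)$ at $\zeta$ and $-\zeta$ are bounded. For $\zeta\ge1$, their determinant is $2(r+\tanh(\zeta/2))/\nu\ge c$.

In both models, therefore, $\max_\pm|m(\pm\zeta)|\ge c\norm{\omega_2}$ for each $\zeta$ in the range. Also, for $Y$ in the cube $\{\norm Y_\infty\le1\}$, the joint density of $(h,Y)$ is at least $c$. On a fixed fraction of this cube, $|\langle\omega_1,Y\rangle+m|\ge\norm{\omega_1}/2+|m|$. Integrating over $\zeta$ proves \eqref{eq:lower}.

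\medskip\noindent{\bf Step 3.} We rewrite the monotonicity inequality. Let $\Delta=\zeta'-\zeta$, so that $|\Delta|\le1$ for an admissible pair. By \eqref{eq:zeta} and the mean value theorem,
\[
v'-v=P(\Delta-\kappa z),\qquad u'-u=Q\Delta,\qquad P\asymp\mu\cosh\zeta,\quad Q\asymp1/\cosh\zeta,\quad|z|\le C .
\]
Put $p=P/(P+b'Q)$ and $\varphi=\eta/(P+b'Q)$. By \eqref{eq:eta},
\begin{align}\label{eq:delta}
\Delta=\varphi+\kappa pz,\qquad|\varphi|\asymp|\eta|/\Lambda_{b'}(\zeta).
\end{align}
It follows that $(v'-v)(u'-u)=PQ\,(\varphi+\kappa pz)(\varphi-\kappa(1-p)z)$. Here $PQ\asymp\mu$ and $p(1-p)\asymp\mu b'/\Lambda_{b'}(\zeta)^2$. Summing over the rows of an admissible pair gives
\begin{align}\label{eq:energy}
\norm\varphi^2\le C\kappa\norm\varphi_1+C\kappa^2\Big(1+\sum_i\frac{\mu b'}{\Lambda_{b'}(\zeta_i)^2}\Big).
\end{align}
Note that $\Lambda_{b'}\ge\sqrt{\mu b'}$ everywhere. By \eqref{eq:delta}, it suffices to bound each $|\varphi_i|$.

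\medskip\noindent{\bf Step 4.} Let $N_0=C_2L$, where $C_2$ is a large constant depending on $K$. We may assume $n\ge N_0$. Consider a deterministic $\zeta_0\in[0,Z]$ with $N:=n\Lambda_b(\zeta_0)\ge N_0$, and put $\Lambda^0=\Lambda_{b'}(\zeta_0)$. By \eqref{eq:lower} and the Chernoff bound, at least $cN$ rows have $|\varphi_i|\ge c\norm\omega/\Lambda^0$. Thus
\begin{align}\label{eq:phi}
\norm\varphi\ge c\sqrt N\,\norm\omega/\Lambda^0 .
\end{align}
We choose $\zeta_0$ according to the size of $b'$.

\medskip\noindent{\bf Case 1: $b'>1/\mu$.} Take $\zeta_0=Z$, so that $N\ge n$ and $\Lambda^0\le2\mu b'$. Inequality \eqref{eq:energy} gives $\norm\varphi\le C\kappa\sqrt n$. By \eqref{eq:phi}, $\norm\omega\le C\kappa\mu b'$. Since $\Lambda_{b'}(\zeta_i)\ge\mu b'/(1+|r_i|)$, \eqref{eq:etamax} gives $|\varphi_i|\le C\kappa\sqrt L(1+|r_i|)$.

\medskip\noindent{\bf Case 2: $b'\le1/\mu$.} Let $\zeta_*=\max\{0,\frac12\log(b'/\mu)\}$, which lies in $[0,Z]$. Then
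\[
\Lambda_{b'}(\zeta)\asymp\Lambda_{b'}(\zeta_*)\,e^{|\zeta-\zeta_*|}\qquad\text{for all }\zeta\ge0 .
\]
The set $\cD=\{\zeta\in[0,Z]:n\Lambda_b(\zeta)\ge N_0\}$ is closed and contains $Z$. Let $\zeta_0$ be a point of $\cD$ nearest to $\zeta_*$. Either $\zeta_0=\zeta_*$, or $N=N_0$ by continuity. We claim that
\begin{align}\label{eq:dense}
\frac{\Lambda^0}{\Lambda_{b'}(\zeta)}\le C\qquad\text{and}\qquad n\Lambda_b(\zeta)\,\frac{\Lambda^0}{\Lambda_{b'}(\zeta)}\le CN\qquad\text{for }\zeta\in\cD .
\end{align}
Indeed, $\Lambda^0/\Lambda_{b'}(\zeta)\asymp e^{-x}$ with $x=|\zeta-\zeta_*|-|\zeta_0-\zeta_*|\ge0$. Let $\tilde\zeta$ be the first point of $\cD$ on the segment from $\zeta_*$ to $\zeta$. Then $|\zeta-\tilde\zeta|\le x$. Also $n\Lambda_b(\tilde\zeta)\le N$, since either $\tilde\zeta=\zeta_*=\zeta_0$ or $n\Lambda_b(\tilde\zeta)=N_0$. Hence $n\Lambda_b(\zeta)\le Ne^x$, which proves \eqref{eq:dense}.

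Call a row \emph{rare} if $|\zeta_i|\in[0,Z]\setminus\cD$. On this set both terms of $\Lambda_b$ are below $N_0/n$, and each integrates to at most $2N_0/n$. By \eqref{eq:upper} and the Chernoff bound, there are at most $CL$ rare rows.

For $|\zeta|>Z$ we have $\Lambda_{b'}(\zeta)\ge1\ge\Lambda_{b'}(Z)/2$, and there are at most $n\le n\Lambda_b(Z)$ such rows. Combining this with \eqref{eq:upper}, \eqref{eq:dense} and $Z\le3L$, we see that the sum
\[
S=\sum_{i\text{ not rare}}\frac{\Lambda^0}{\Lambda_{b'}(\zeta_i)}
\]
has independent terms bounded by $C$ and has mean at most $CLN$. The Chernoff bound gives $S\le CLN$.

Apply Cauchy--Schwarz to the rare rows and \eqref{eq:etamax} to the others. Then \eqref{eq:phi} yields
\[
\norm\varphi_1\le C\sqrt L\,\norm\varphi+C\sqrt L\,\frac{\norm\omega}{\Lambda^0}\,S\le CL^{3/2}\sqrt N\,\norm\varphi .
\]
Moreover $\mu b'/\Lambda_{b'}(\zeta_i)^2\le\min\{1,\Lambda^0/\Lambda_{b'}(\zeta_i)\}$, so the last sum in \eqref{eq:energy} is at most $CLN$. Hence \eqref{eq:energy} and \eqref{eq:phi} give
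\[
\norm\varphi\le C\kappa L^{3/2}\sqrt N,\qquad \norm\omega/\Lambda^0\le C\kappa L^{3/2}.
\]
If $N=N_0$, the first bound gives $\norm\varphi_\infty\le C\kappa L^2$. If $\zeta_0=\zeta_*$, then $\Lambda_{b'}\ge c\Lambda^0$ everywhere, and the second bound together with \eqref{eq:etamax} gives the same estimate. \qed

\section{Proof of Lemma~\ref{lem:inner} and Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
The map $r_i\mapsto r_i-\psi_i(r_i)/w_i$ has slopes in $[0,1-1/\chi]$. The map $z\mapsto r(\mathsf{LS}(w,z))$ is a proximal map in the norm $\norm\cdot_w$, so it is nonexpansive. Since $\psi_i=\ell_\mu'$ on $I_i$, the optimality condition says that $r(\mu)$ is a fixed point of their composition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The first stage uses $O(L^3)$ fits. There are $O(L^3)$ further stages with $O(L)$ fits each. For correctness, assume the conclusions of Theorem~\ref{thm:path}. All values of $\mu$ used by the algorithm are at least $e^{-2L}$.

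In the first stage, the intervals contain $r(\mu_0)$. Since $\ell''_\mu(r)\asymp\mu/(\mu^2+r^2)$, Lemma~\ref{lem:inner} applies with $\chi=O(L^2)$. In later stages it applies with $\chi=e^4$, provided that the intervals contain $r(\mu)$. The weights lie in $[e^{-CL},e^{CL}]$, and the initial error is at most $e^{CL}$. For any prescribed constant $C'$, a large enough $C_1$ therefore makes the stage end with $\norm{r(\hat\theta)-r(\mu)}\le e^{-C'L}$.

This gives $\norm{\hat\zeta-\zeta(\mu)}_\infty\le1/4$. By Theorem~\ref{thm:path}, the next decrease of $\mu$ moves each $\zeta_i(\mu)$ by at most $1/2$. The next intervals thus contain the next solution, and the induction continues.

Consider the last fit, with input $z$ and output $\hat v=v(\hat\theta)$. We have $\cR(\hat\theta)=H(\hat v)$. The vector with entries $w_i(z_i-r_i(\hat\theta))$ is a subgradient of $H$ at $\hat v$. Its norm is at most $e^{CL}$, with $C$ independent of $C'$. Hence $H(\hat v)\le H(v(\mu))+e^{CL}\norm{\hat v-v(\mu)}$. Since $\ell$ is $2$-Lipschitz, Lemma~\ref{lem:basic} gives
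\[
\cF(\hat\theta)-\min\cF\le n\mu+e^{CL}e^{-C'L}\le ne^{-L}\le\varepsilon
\]
for $C'$ large enough.
\end{proof}

\section{Proof of Proposition~\ref{prop:reg}}\label{app:reg}

All statements below hold outside events of vanishing probability. Since $\EE|o_1|<\infty$, we have $\norm o_\infty\le n\le e^L$ and $\cF(\theta^*)+n\le M_1n$, where $M_1=2\EE|o_1|+3$. Every $\theta$ considered in Condition~\ref{cond} thus lies in the convex set $\mathcal N=\{\cF\le M_1n\}$, which contains $\theta^*$.

\medskip\noindent{\bf Part 1.} We prove (I). On $\mathcal N$ we have $(1-|q|)\norm{r(\theta)}_1\le M_1n$, so $\norm{v(\theta)}_1\le Cn$. Let $A\ge2/\gamma$, and suppose that some $\theta$ has fewer than $n/A$ residuals of size at least $1/A$. Then for some set $I$ of at least $(1-\gamma/2)n$ rows, $\epsilon_I$ is within distance $\sqrt n/A$ of the column space of $X_I$. The orthogonal complement of this space has dimension $m\ge\gamma n/2$.

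By \cite[Theorem 1.1]{rv}, if a vector has independent coordinates with densities at most $\bar f$, then its projection onto any $m$-dimensional subspace has density at most $(C\bar f)^m$. Conditionally on $X$, the event for a given $I$ therefore has probability at most $(C/A)^{m}$. For large $A$, a union bound over the at most $2^n$ sets $I$ finishes the proof.

\medskip\noindent{\bf Part 2.} We prove (II) and (III). For any fixed bounded Lipschitz function $\varphi$, symmetrization, the contraction principle and the bounded differences inequality give
\begin{align}\label{eq:ulln}
\sup_{\theta\in\cK_M}\Big|\frac1n\sum_i\varphi(r_i(\theta))-\EE\varphi(r_1(\theta))\Big|\le4c_0\operatorname{Lip}(\varphi)+o(1).
\end{align}
We use \eqref{eq:ulln} for finitely many functions $\varphi$, and we choose $c_0$ last.

Write $\nu=\norm{\theta-\theta^*}_\Sigma$. Then $v_1(\theta)=\nu\tilde g$, where $\tilde g$ is a unit linear combination of $t_1$ and an independent standard Gaussian. Uniformly in $\theta$, we have $\EE|\tilde g|\le2$ and $\PP(\pm\tilde g\ge x)\ge c(x)>0$ for each $x$.

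Choose $B$ large and then $M\ge M_1$ large, so that $\EE\min\{\ell(r_1(\theta)),B\}\ge M_1+1$ whenever $\nu=M$. By \eqref{eq:ulln}, no point of $\mathcal N$ has $\nu=M$. By convexity, $\mathcal N\subseteq\cK_M$. Gaussian comparison and concentration give $\sup_{\theta\in\cK_M}\norm{X(\theta-\theta^*)}\le(2M+c_0)\sqrt n$. Hence $\norm{v(\theta)}_1\le Cn$ on $\mathcal N$.

In model (Q), $r_1(\theta)$ has density at most $\bar f=\sup f$, so $\PP(|r_1(\theta)|\ge1/(4\bar f))\ge1/2$. Applying \eqref{eq:ulln} to a Lipschitz function that is $0$ for $|r|\le1/(8\bar f)$, is $1$ for $|r|\ge1/(4\bar f)$ and is linear in between gives the required count.

In model (S), take $A\ge2/\gamma$. Every $\theta$ considered in Condition~\ref{cond} then satisfies $n^{-1}\sum_i\min\{\ell(r_i(\theta)),2\}\le2-\gamma/2$. On the other hand, $\EE\min\{\ell(r_1(\theta)),2\}\ge2-4\nu$. By \eqref{eq:ulln}, $\nu\ge\gamma/16$. Both $\PP(r_1(\theta)\ge1)$ and $\PP(r_1(\theta)\le-1)$ are then bounded below by a positive constant. Two more applications of \eqref{eq:ulln}, to functions that rise linearly from $0$ to $1$ as $\pm r$ goes from $1/2$ to $1$, give the required counts. \qed

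\end{document}
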